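# Learning to Control Fractional-Order Dynamics from a Single Trajectory with Logarithmic Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

Controlling an unknown linear system with quadratic cost generally incurs regret of order $\sqrt T$, because optimal feedback hides the parameters and the learner must explore. We show that fractional-order memory removes this barrier. We consider discrete-time fractional-order linear systems whose orders, system matrix and input matrix are all unknown. We propose *Fractional-Order Certainty Equivalence (FO-CE)*, which fits the model by least squares and applies the optimal controller of the fit. It uses no exploration, no initial stabilizing controller and no prior bound on the parameters. For every stabilizable system whose input matrix has full column rank, its expected regret is at most $c_\star\log T+\mathcal O(1)$. The constant $c_\star$ is explicit, and no policy improves it in the local minimax sense. If the input matrix is rank deficient, the local minimax regret is $\sqrt T$ up to logarithmic factors. The logarithmic rate comes from a structural theorem: the optimal controller of any one full-rank fractional-order model makes every fractional-order system identifiable in closed loop.

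## 1 Introduction

Fractional-order models describe power-law memory with one extra parameter per coordinate. Zhang et al. [1] recently proved that a stable, uncontrolled fractional-order system can be identified from one trajectory at rate $t^{-1/2}$. A main purpose of identifying such a system is to control it [2]. The system may then be unstable, and the data come from the same feedback loop that is being tuned.

For Markovian systems, the price of learning while controlling is well understood. The optimal input is a static function $u_s=Kx_s$ of the state, so closed-loop data reveal $A+BK$ but not $A$ and $B$ separately [5]. The learner has to depart from the optimal input, and the minimax regret is of order $\sqrt T$ [9, 10].

We study the same question for the fractional-order linear time-invariant (FOLTI) system

$$\Delta^{\boldsymbol\alpha}x_{s+1}=Ax_s+Bu_s+\eta_s,\qquad x_0=0. \tag{1}$$

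Here $x_s\in\mathbb R^n$, $u_s\in\mathbb R^m$, and the $\eta_s\sim\mathcal N(0,\sigma^2I_n)$ are independent. The orders $\boldsymbol\alpha\in(0,1)^n$, the matrices $A,B$ and the scale $\sigma>0$ are unknown.

This problem looks harder than the Markovian one. It has more parameters and no finite-dimensional state, and the effect of an early mistake fades only polynomially. Its regret is nevertheless exponentially smaller as a function of the horizon. The optimal input depends on the whole past, and no change of $(\boldsymbol\alpha,A)$ can imitate this dependence.

**Our contributions.** We determine the local minimax regret of every stabilizable FOLTI system: with the exact constant when $\operatorname{rank}B=m$, and up to logarithms otherwise.

1. The optimal controller of any stabilizable full-rank model, correct or not, makes all parameters globally identifiable in closed loop (Theorem 1).
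2. A single greedy algorithm has regret at most $c_\star\log T+\mathcal O(1)$ on every stabilizable full-rank system. Its estimates attain the inverse Fisher information (Theorem 2).
3. The constant $c_\star$ is optimal, and logarithmic regret is impossible without the rank condition (Theorem 3).

The constant diverges as $\boldsymbol\alpha\to\mathbf 1$ (Proposition 1), which is how the classical barrier reappears. To our knowledge, these are the first regret guarantees for adaptive control of fractional-order systems.

## 2 Related Work

**Identification and control of FOLTI systems.** Identification has been studied through truncation [3], through designed multi-trajectory experiments [4], and from one stable trajectory [1]. We use the least-squares loss of [1], with inputs added. The closest work on control is [2]. It solves the finite-horizon problem and gives offline sample-complexity bounds when only $B$ is unknown. It notes the lack of infinite-horizon results and the difficulty of end-to-end guarantees.

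**Adaptive control of ordinary LTI systems.** Certainty equivalence can converge to a wrong model [5, 6]. Optimism [7] and added noise [8] give regret $\widetilde{\mathcal O}(\sqrt T)$, with matching lower bounds in [9, 10]. Polylogarithmic regret is possible with side information, such as a known $B$ [11, 12]. Exact logarithmic laws are classical for minimum-variance regulation, where the input is not penalized [13, 14].

**Closed-loop identifiability.** It has long been known that sufficiently complex feedback can restore identifiability [15]. The link between identifiability and fast regret is also known.

- Lale et al. [16] and Wang et al. [17] obtain polylogarithmic regret for partially observed and for episodic nonlinear systems, assuming persistent excitation.
- Liu [18] identifies controller identifiability as the boundary between logarithmic and square-root regret in structured LQR.
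- Vignola et al. [19] obtain regret $\mathcal O(\log^2T)$ under that condition, after an exploration phase.

These works treat finite-dimensional states and take identifiability as a condition on the instance. We prove it for a whole infinite-memory class with unrestricted $A$ and any full-rank $B$. We also prove it under incorrect controllers, which is what allows us to drop exploration entirely.

## 3 Preliminaries and Problem Formulation

We write $|\cdot|$ for the Euclidean or Frobenius norm and $|y|_Q^2=y^\top Qy$. For sequences, $(a*x)_s=\sum_{j=0}^sa_jx_{s-j}$ and $\|x\|_t^2=\sum_{s<t}|x_s|^2$. For $\gamma>0$, $\mathcal W_\gamma$ is the Banach space of sequences with $\sup_j(1+j)^{1+\gamma}|a_j|<\infty$.

### 3.1 Grünwald–Letnikov Difference Operator

Define $\psi(a,j)$ by $(1-z)^a=\sum_j\psi(a,j)z^j$, and let $\Psi(\boldsymbol\alpha,j)=\operatorname{diag}(\psi(\alpha_i,j))$. Then $\Delta^{\boldsymbol\alpha}x_s=\sum_{j=0}^s\Psi(\boldsymbol\alpha,j)x_{s-j}$. Euler's beta integral and reflection formula give the classical representation

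$$-\psi(a,j+1)=\int_0^1r^j\rho_a(r)\,dr,\qquad \rho_a(r)=\frac{\sin\pi a}{\pi}\Big(\frac{1-r}{r}\Big)^a,\qquad j\ge1. \tag{2}$$

### 3.2 FOLTI Adaptive Control

Let $\theta=(\boldsymbol\alpha,A,B)\in\mathbb R^p$, with $p=n+n^2+nm$, and let $\theta_\star$ be the true parameter. Put $A_0=A+\operatorname{diag}(\boldsymbol\alpha)$ and $A_j=-\Psi(\boldsymbol\alpha,j+1)$ for $j\ge1$. System (1) becomes

$$x_{s+1}=f_s(\theta_\star)+\eta_s,\qquad f_s(\theta)=\sum_{j=0}^sA_j(\theta)x_{s-j}+Bu_s .$$

Let $M(z)=\operatorname{diag}((1-z)^{\alpha_i})-zA=I-z\sum_jA_jz^j$. We call $\theta$ *stabilizable* if

$$\operatorname{rank}\,[M(z),\,B]=n\qquad\text{for all }|z|\le1. \tag{3}$$

Let $\mathcal S$ be the set of stabilizable parameters, and $\mathcal S_+$ the subset with $\operatorname{rank}B=m$. Both sets are open.

Condition (3) is the fractional Hautus test. The stability assumption of [1] implies it for every $B$. It also allows explosive systems, and systems such as $A=0$, $B=I$, whose uncontrolled state is fractionally integrated noise.

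**Problem statement:** Fix known matrices $Q,R\succ0$. A policy chooses $u_s$ from $x_0,\dots,x_s$ and an independent random seed. Its cost is

$$\mathbb E_\theta\sum_{s<T}\big(|x_{s+1}|_Q^2+|u_s|_R^2\big).$$

Its regret $\operatorname{Reg}_T(\theta)$ is this cost minus the smallest cost achievable when $\theta$ is known. We seek the smallest regret attainable without knowing $\theta$.

## 4 Main Results

Section 4.1 describes the algorithm, and Section 4.2 states the guarantees.

### 4.1 FO-CE

We first need the optimal controller of a known system. Let $\mathbf M$ be the block lower-triangular Toeplitz operator on $\ell^2(\mathbb N_0;\mathbb R^n)$ with symbol $M(z)$. Constant matrices act blockwise. Define

$$P=(\mathbf MQ^{-1}\mathbf M^\top+BR^{-1}B^\top)^{-1},\qquad \Lambda_j=\sum_{k\ge0}P_{0k}A_{k+j},\qquad K_j=-R^{-1}B^\top\Lambda_j, \tag{4}$$

$$\Pi=Q+\sum_{k,l\ge0}A_k^\top P_{kl}A_l,\qquad \Omega=R+B^\top\Pi B .$$

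Let $\Phi_j$ be the coefficients of the power series $(M(z)-zB\sum_jK_jz^j)^{-1}$. They form the closed-loop impulse response, and $\Phi_0=I$.

**Lemma 1.** *On $\mathcal S$, the operator $P$ is bounded and positive definite. Near each point of $\mathcal S$ there is $\gamma>0$ such that $(A_j)$, $(P_{0j})$, $(\Lambda_j)$, $(K_j)$ and $(\Phi_j)$ are smooth functions of $\theta$ with values in $\mathcal W_\gamma$. The matrices $\Pi$ and $\Omega$ are smooth as well.*

The proof is in Appendix D, where we also show that $u=K(\theta)*x$ is optimal up to a bounded cost.

> **Algorithm 1: Fractional-Order Certainty Equivalence (FO-CE)**
>
> **Input:** nonempty compact sets $\Theta_0\subset\Theta_1\subset\cdots\subset\mathcal S_+$.
>
> For $k=0,1,2,\dots$, with $t_k=k^2$:
>
> 1. Let $\theta_k$ be the lexicographically first minimizer over $\Theta_k$ of $\mathcal L_{t_k}(\theta)=\sum_{s<t_k}|x_{s+1}-f_s(\theta)|^2$.
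> 2. During epoch $k$, that is, for $t_k\le s<t_{k+1}$, apply $u_s=(K(\theta_k)*x)_s$.

The search sets must not grow too fast. To make this precise, let

$$D_j(\theta;\vartheta)=A_j(\theta)+BK_j(\vartheta)$$

be the closed-loop kernel of the system $\theta$ under the controller designed for $\vartheta$. For compact $\Theta\subset\mathcal S_+$, let $\kappa(\Theta)$ be the least integer $\kappa\ge2$ with the following two properties.

- **(a)** We have $|\theta|\le\kappa$ on $\Theta$. There are weights with $\sum_jw_j\le\kappa$ such that $A_j,K_j,\Phi_j$ are bounded by $w_j$ and are $w_j$-Lipschitz on $\Theta$.
- **(b)** For all $\theta,\theta',\vartheta\in\Theta$, we have $|\theta-\theta'|^2\le\kappa\sum_{j<\kappa}|D_j(\theta;\vartheta)-D_j(\theta';\vartheta)|^2$.

Theorem 1 shows that $\kappa(\Theta)$ is always finite. We require $\kappa(\Theta_k)=\mathcal O(\log k)$, and we put $\Theta_\infty=\bigcup_k\operatorname{int}\Theta_k$.

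Any constant sequence qualifies. So does any compact exhaustion of $\mathcal S_+$ in which each set is repeated long enough. The second choice gives $\Theta_\infty=\mathcal S_+$, and the algorithm then depends only on $n,m,Q,R$.

### 4.2 Theoretical Guarantees

Let a dot denote differentiation in a direction $\dot\theta$, and put $\dot D_j=\dot A_j+\dot BK_j(\theta)$. Define symmetric $p\times p$ matrices by

$$\dot\theta^\top\mathcal I(\theta)\dot\theta=\sum_j|(\dot D*\Phi)_j|^2,\qquad \dot\theta^\top\mathcal H(\theta)\dot\theta=\sum_j|\Omega^{1/2}(\dot K*\Phi)_j|^2 .$$

The matrix $\mathcal I$ is the Fisher information per step of the optimally controlled system. The matrix $\mathcal H$ measures the cost of a parameter error. The regret constant is

$$c(\theta)=\sigma^2\operatorname{tr}\big(\mathcal I(\theta)^{-1}\mathcal H(\theta)\big),\qquad c_\star=c(\theta_\star).$$

**Theorem 1 (Closed-loop identifiability).** *For every $\vartheta\in\mathcal S_+$, the map $\theta\mapsto(D_j(\theta;\vartheta))_{j\ge0}$ is injective on $(0,1)^n\times\mathbb R^{n\times n}\times\mathbb R^{n\times m}$, and its derivative is injective at every point. Moreover, $\kappa(\Theta)<\infty$ for every compact $\Theta\subset\mathcal S_+$, and on $\mathcal S_+$ we have $\mathcal I\succ0$ and $0<c<\infty$.*

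The proof is in Appendix A. For an ordinary LTI system, the corresponding map is $(A,B)\mapsto A+BK$, whose fibers have dimension $nm$.

**Theorem 2 (Regret of FO-CE).** *For every $\theta_\star\in\Theta_\infty$ there is $C<\infty$ such that FO-CE satisfies*

$$\operatorname{Reg}_T(\theta_\star)\le c_\star\log T+C\qquad\text{for all }T\ge1.$$

*The constant $C$ can be chosen uniformly on compact subsets of $\Theta_\infty$. In addition,*

$$t_k\,\mathbb E\big[(\theta_k-\theta_\star)(\theta_k-\theta_\star)^\top\big]\longrightarrow\mathcal I(\theta_\star)^{-1}.$$

The proof is in Appendix B. The bound is on the full expectation, so it includes the cost of every period in which the estimate destabilizes the plant.

For compact $\mathcal U\subset\mathcal S$, let $\mathcal R_T(\mathcal U)$ be the infimum of $\sup_{\theta\in\mathcal U}\operatorname{Reg}_T(\theta)$ over all policies. These policies may depend on $\mathcal U$, $\sigma$ and $T$.

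**Theorem 3 (Minimax regret).** *Let $\theta_\star\in\mathcal S$, and let $\mathcal U$ be any sufficiently small closed ball of positive radius centered at $\theta_\star$.*

1. *If $\operatorname{rank}B_\star=m$, then $\mathcal R_T(\mathcal U)/\log T\to\max_{\theta\in\mathcal U}c(\theta)$.*
2. *If $\operatorname{rank}B_\star<m$, there are $a,C>0$ such that $a\sqrt T\le\mathcal R_T(\mathcal U)\le C\sqrt T\log^CT$ for all large $T$.*

The proof is in Appendix C. Since $c$ is continuous, the limit in part 1 tends to $c_\star$ as the ball shrinks. Hence no form of exploration improves the leading term of FO-CE.

**Proposition 1 (Integer-order limit).** *Suppose that $(A+I,B)$ is stabilizable in the ordinary sense, $\operatorname{rank}B=m$ and $A+I\ne0$. There is $a>0$ such that $c(\boldsymbol\alpha,A,B)\ge a|\mathbf 1-\boldsymbol\alpha|^{-2}$ for all $\boldsymbol\alpha\in(0,1)^n$ near $\mathbf 1$.*

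The proof is in Appendix C.4.

## 5 Proof Outline

By scaling, we take $\sigma=1$ in all proofs. Constants $C$ may depend on $\theta_\star,Q,R$, the search sets, and the order of the moment under consideration. They are locally uniform in $\theta_\star$. We write $\ell_t$ for any quantity of the form $C\log^C(t+2)$.

### 5.1 Reducing regret to control error

Define the residual $\hat\eta_s(\theta)=x_{s+1}-f_s(\theta)$ and the control error $v_s(\theta)=u_s-(K(\theta)*x)_s$. The definition of $\Phi$ gives

$$x_{s+1}=\big(\Phi(\theta)*(\hat\eta(\theta)+Bv(\theta))\big)_s. \tag{5}$$

This identity is algebraic. It holds for every $\theta\in\mathcal S$, whether or not $\theta$ generated the data.

Write $v=v(\theta_\star)$. Let $(x^\circ,u^\circ)$ be the trajectory of the true system under $K(\theta_\star)$, driven by the same noise. Young's inequality and (5) give

$$\|x-x^\circ\|_{t+1}+\|u-u^\circ\|_t\le C\|v\|_t. \tag{6}$$

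**Lemma 2.** *Let $\mathcal D_t=\sum_{s<t}\mathbb E|v_s|_\Omega^2$. Uniformly over policies and over $\theta_\star$ in compact subsets of $\mathcal S$,*

$$(1-o(1))\,\mathcal D_{\lfloor T/2\rfloor}-C\le\operatorname{Reg}_T(\theta_\star)\le\mathcal D_T+C.$$

The proof is in Appendix D.

### 5.2 Proof of Theorem 2: bounding the regret

Let $E_t=\|x\|_{t+1}^2$ and $W_t=\|\eta\|_t^2$. The first step rules out exponential growth before anything is known about the estimates.

**Lemma 3.** *On every sample path, $E_{t_N}\le W_{t_N}\exp(\ell_NN)$.*

A later estimate fits all earlier data at least as well as the truth does. If it lies near $\theta_k$, then (5) shows that epoch $k$ did little harm. A packing bound limits the number of other epochs. This combines the detectability principle of Hespanha and Morse [20] with a counting argument of the kind used in [21].

The second step turns Theorem 1 into an error bound, using the block small-ball method of [22]. The bound depends only logarithmically on the energy.

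**Lemma 4.** *For $t=t_N$, $N\ge2$ and $\log t\le y\le t^{2/3}$,*

$$\mathbb P\big(E_t\le e^y,\ |\theta_N-\theta_\star|^2>\ell_t\,y/t\big)\le Ce^{-y}.$$

Large errors at time $t$ therefore have probability at most $C\exp(-t^{2/3}/2)$, while their cost is at most about $\exp(\ell_t\sqrt t)$. So the transient has finite moments, and the trajectory tracks the optimal one.

**Lemma 5.** *For every $q<\infty$ and $N\ge1$, the $L^q$ norm of $|\theta_N-\theta_\star|$ is at most $\ell_N/N$. The $L^q$ norm of $\|v\|_t$ is at most $\ell_t$.*

Finally, a linear expansion of the estimator shows that epoch $k$ contributes $2c_\star/k$ to $\mathcal D_T$, up to a summable error.

### 5.3 Proof of Theorem 3: bounding the minimax regret

By (6) and Lemma 2, a policy with logarithmic regret collects Fisher information $(1+o(1))\,t\,\mathcal I$ by time $t$. We apply the integration by parts behind the van Trees inequality [23] on geometrically growing blocks. That inequality was used for regret bounds in [10].

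If $B_\star$ has a kernel, one input direction is unused at $\theta_\star$ but useful at nearby systems. A two-point argument, similar to the one in [11], then gives the $\sqrt T$ bound.

## 6 Conclusion

Fractional-order memory changes the cost of adaptive linear-quadratic control from $\sqrt T$ to $\log T$, unless the actuators are redundant. Greedy certainty equivalence stabilizes the plant, identifies it, and attains the optimal leading constant on a single trajectory.

**Limitations and future work.** The additive constant in Theorem 2 is not explicit and may be very large. Without an initial stabilizing controller, a cost exponential in the dimension is already unavoidable for ordinary LTI systems [24]. We assume exact least-squares minimization and exact evaluation of (4), and we give no running-time analysis or experiments. The results use full observation, Gaussian noise and a correctly specified memory kernel. Removing these restrictions, and closing the logarithmic gap in Theorem 3(2), remain open.

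## References

[1] X. Zhang, Z. Zhang, Z. Zhao, S. Tu, G. Qu, Y. Nakahira, P. Bogdan. Learning fractional-order dynamics from a single trajectory. arXiv:2609.18127, 2026.

[2] X. Zhang, P. Zhang, X. Xiao, S. Li, V. Tzoumas, V. Gupta, P. Bogdan. End-to-end learning framework for solving non-Markovian optimal control. ICML, 2025.

[3] S. Chatterjee, S. Pequito. On learning discrete-time fractional-order dynamical systems. ACC, 2022.

[4] B. Yaghooti, B. Sinopoli. Inferring dynamics of discrete-time, fractional-order control-affine nonlinear systems. ACC, 2023.

[5] J. W. Polderman. On the necessity of identifying the true parameter in adaptive LQ control. *Systems & Control Letters*, 1986.

[6] M. C. Campi, P. R. Kumar. Adaptive linear quadratic Gaussian control: the cost-biased approach revisited. *SIAM J. Control Optim.*, 1998.

[7] Y. Abbasi-Yadkori, C. Szepesvári. Regret bounds for the adaptive control of linear quadratic systems. COLT, 2011.

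[8] H. Mania, S. Tu, B. Recht. Certainty equivalence is efficient for linear quadratic control. NeurIPS, 2019.

[9] M. Simchowitz, D. Foster. Naive exploration is optimal for online LQR. ICML, 2020.

[10] I. Ziemann, H. Sandberg. Regret lower bounds for learning linear quadratic Gaussian systems. arXiv:2201.01680.

[11] A. Cassel, A. Cohen, T. Koren. Logarithmic regret for learning linear quadratic regulators efficiently. ICML, 2020.

[12] Y. Jedra, A. Proutiere. Minimal expected regret in linear quadratic control. AISTATS, 2022.

[13] T. L. Lai, C. Z. Wei. Asymptotically efficient self-tuning regulators. *SIAM J. Control Optim.*, 1987.

[14] L. Guo. Convergence and logarithm laws of self-tuning regulators. *Automatica*, 1995.

[15] I. Gustavsson, L. Ljung, T. Söderström. Identification of processes in closed loop: identifiability and accuracy aspects. *Automatica*, 1977.

[16] S. Lale, K. Azizzadenesheli, B. Hassibi, A. Anandkumar. Logarithmic regret bound in partially observable linear dynamical systems. NeurIPS, 2020.

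[17] J. Wang, B. D. Lee, I. Ziemann, N. Matni. Logarithmic regret for nonlinear control. arXiv:2501.10261, 2025.

[18] Z. Liu. Controller identifiability: the boundary between logarithmic and square-root local minimax regret in structured adaptive LQR. arXiv:2609.37063, 2026.

[19] L. Vignola, M. Zeilinger, B. D. Lee. Polylogarithmic regret via certainty equivalence in degenerate LQR. arXiv:2611.21927, 2026.

[20] J. P. Hespanha, A. S. Morse. Certainty equivalence implies detectability. *Systems & Control Letters*, 1999.

[21] D. Ho, H. Le, J. Doyle, Y. Yue. Online robust control of nonlinear systems with large uncertainty. AISTATS, 2021.

[22] M. Simchowitz, H. Mania, S. Tu, M. I. Jordan, B. Recht. Learning without mixing: towards a sharp analysis of linear system identification. COLT, 2018.

[23] R. D. Gill, B. Y. Levit. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, 1995.

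[24] X. Chen, E. Hazan. Black-box control for linear dynamical systems. COLT, 2021.

[25] S. Jaffard. Propriétés des matrices « bien localisées » près de leur diagonale et quelques applications. *Ann. Inst. H. Poincaré Anal. Non Linéaire*, 1990.

## Appendix A: Proof of Theorem 1

Let $\boldsymbol\beta$ and $B_\vartheta$ be the orders and the input matrix of $\vartheta$. Put

$$\widehat P(r)=\sum_kP_{0k}(\vartheta)r^k,\qquad F(r)=-R^{-1}B_\vartheta^\top\widehat P(r),\qquad \rho_{\boldsymbol\alpha}=\operatorname{diag}(\rho_{\alpha_i}).$$

By Lemma 1, $\widehat P$ and $F$ are bounded and analytic on $|r|<1$. Since $P_{00}\succ0$, the matrix $F(0)$ has rank $m$. For $j\ge1$, (2) and (4) give

$$\Lambda_j(\vartheta)=\int_0^1r^j\widehat P(r)\rho_{\boldsymbol\beta}(r)\,dr,\qquad D_j(\theta;\vartheta)=\int_0^1r^j\big[\rho_{\boldsymbol\alpha}(r)+BF(r)\rho_{\boldsymbol\beta}(r)\big]dr. \tag{7}$$

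By the Weierstrass theorem, a continuous integrable function on $(0,1)$ is determined by its moments of orders $j\ge1$. We use the variable $y=r/(1-r)$, in which $\rho_a=\pi^{-1}\sin(\pi a)\,y^{-a}$.

**Step 1: Injectivity.** Suppose that $D(\theta;\vartheta)=D(\theta';\vartheta)$. Then the densities in (7) agree. Their $(i,i)$ entries give

$$\sin(\pi\alpha_i)\,y^{\beta_i-\alpha_i}-\sin(\pi\alpha_i')\,y^{\beta_i-\alpha_i'}=\sin(\pi\beta_i)\big[(B'-B)F(r)\big]_{ii}.$$

The right side has a bounded derivative in $y$ near $0$. If $\alpha_i\ne\alpha_i'$, the exponents on the left are distinct elements of $(-1,1)$, so at least one is nonzero. The derivative of the left side is then a nontrivial combination of distinct negative powers of $y$, which is unbounded.

Hence $\boldsymbol\alpha=\boldsymbol\alpha'$. Equality of the densities now gives $(B-B')F(0)=0$, so $B=B'$. The coefficient $j=0$ gives $A=A'$.

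**Step 2: The derivative.** We have $\partial_a\rho_a=(\pi\cot\pi a-\log y)\rho_a$. If $\dot A_j+\dot BK_j(\vartheta)=0$ for all $j$, then

$$\dot\alpha_i\sin(\pi\alpha_i)(\pi\cot\pi\alpha_i-\log y)\,y^{\beta_i-\alpha_i}=-\sin(\pi\beta_i)\big[\dot BF(r)\big]_{ii}.$$

Since $\beta_i-\alpha_i<1$, the left side has an unbounded derivative near $0$ unless $\dot\alpha_i=0$. Thus $\dot{\boldsymbol\alpha}=0$. As in Step 1, it follows that $\dot B=0$ and $\dot A=0$.

**Step 3: Finiteness of $\kappa$.** Property (a) follows from Lemma 1, because a locally Lipschitz map is Lipschitz on compact sets.

Suppose that (b) fails for every $\kappa$. Take a sequence of counterexamples, with $\kappa\to\infty$, that converges to $(\theta,\theta',\vartheta)\in\Theta^3$. If $\theta\ne\theta'$, the limit contradicts Step 1. Otherwise, a subsequence of the normalized differences converges to a unit vector that the derivative of every $D_j(\cdot\,;\vartheta)$ annihilates. This contradicts Step 2.

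**Step 4: Positivity.** Convolution with $\Phi$ is injective because $\Phi_0=I$. So Step 2 with $\vartheta=\theta$ gives $\mathcal I\succ0$.

To see that $\mathcal H\ne0$, choose $i$ with $F(0)e_i\ne0$, and differentiate $K_je_i=\int_0^1r^jF(r)e_i\rho_{\alpha_i}(r)\,dr$ in $\alpha_i$. The resulting density is

$$\big[\dot F(r)e_i+(\pi\cot\pi\alpha_i-\log y)F(r)e_i\big]\rho_{\alpha_i}(r).$$

The bracket is unbounded as $r\to0$. Hence $\dot K\ne0$ and $c>0$. ∎

## Appendix B: Proof of Theorem 2

Choose $k_0$ with $\theta_\star\in\operatorname{int}\Theta_{k_0}$.

### B.1 Proof of Lemma 3

Let $\kappa=\kappa(\Theta_{\max(N,k_0)})$, $\varepsilon=1/(2\kappa^3)$ and $Y_s=E_s+W_{t_N}$. By (a), for $s<t_N$ we have $|x_{s+1}|\le2\kappa^2\sqrt{E_s}+|\eta_s|$. Therefore

$$Y_{s+1}\le10\kappa^4Y_s. \tag{8}$$

Call an epoch $k\in[k_0,N)$ *revisited* if $|\theta_l-\theta_k|\le\varepsilon$ for some $l\in(k,N]$. For such an $l$, optimality of $\theta_l$ gives

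$$\|\hat\eta(\theta_l)\|_{t_{k+1}}^2\le\mathcal L_{t_l}(\theta_l)\le\mathcal L_{t_l}(\theta_\star)\le W_{t_N}.$$

Also, $|v_s(\theta_l)|$ is at most $2(w*|x|)_s$ before epoch $k$, and at most $\varepsilon(w*|x|)_s$ during it. Applying (5) with $\theta=\theta_l$ yields

$$\sqrt{E_{t_{k+1}}}\le\kappa\sqrt{W_{t_N}}+2\kappa^3\sqrt{E_{t_k}}+\varepsilon\kappa^3\sqrt{E_{t_{k+1}}}.$$

Since $\varepsilon\kappa^3=1/2$, an entire revisited epoch multiplies $Y$ by at most $33\kappa^6$.

The estimates of the remaining epochs in $[k_0,N)$ are $\varepsilon$-separated points in a ball of radius $\kappa$. There are at most $(1+4\kappa^4)^p$ of them. Each epoch has length at most $2N$. Using (8) for these epochs and for the first $k_0$ epochs, we obtain

$$E_{t_N}\le W_{t_N}\,(33\kappa^6)^{\,N+2N\left(k_0+(1+4\kappa^4)^p\right)}.$$

The lemma follows because $\kappa\le\ell_N$. ∎

### B.2 Proof of Lemma 4

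By enlarging $C$, we may assume that $N$ is large. Let $\kappa=\kappa(\Theta_N)$ and $\mathcal F_s=\sigma(\eta_0,\dots,\eta_{s-1})$. Fix $\theta\in\Theta_N$, and put $h_s=f_s(\theta)-f_s(\theta_\star)$, which is $\mathcal F_s$-measurable. In epoch $k$,

$$h_s=\big((D(\theta;\theta_k)-D(\theta_\star;\theta_k))*x\big)_s.$$

**Step 1: Excitation.** Consider the times $s=t_k+i\kappa<t_{k+1}$ with $i\ge1$ and $k<N$. There are at least $t/(2\kappa)$ of them, and they are at least $\kappa$ apart.

Condition on $\mathcal F_{s-\kappa}$, which fixes $\theta_k$. The vector $X=(x_{s-\kappa+1},\dots,x_s)$ solves

$$\mathbf TX=(\eta_{s-\kappa},\dots,\eta_{s-1})+\text{a known vector},$$

where $\mathbf T$ is unit lower triangular with operator norm at most $1+\kappa+\kappa^2\le2\kappa^2$. So $X$ is conditionally Gaussian with covariance at least $I/(4\kappa^4)$. This does not require closed-loop stability. By (b), the conditional covariance of $h_s$ has trace at least $|\theta-\theta_\star|^2/(4\kappa^5)$.

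Every Gaussian vector satisfies $\mathbb E|h|^4\le3(\mathbb E|h|^2)^2$. The Paley–Zygmund inequality therefore gives

$$\mathbb P\big(|h_s|^2\ge|\theta-\theta_\star|^2/(8\kappa^5)\,\big|\,\mathcal F_{s-\kappa}\big)\ge1/12.$$

By Azuma's inequality for the indicators of these events, except with probability $e^{-t/(C\kappa)}$,

$$\|h\|_t^2\ge\frac{t\,|\theta-\theta_\star|^2}{384\kappa^6}. \tag{9}$$

**Step 2: Noise.** The process $\exp\big(\frac12\sum_{s<t}h_s^\top\eta_s-\frac18\|h\|_t^2\big)$ is a martingale with mean one. Hence, except with probability $e^{-(3p+1)y}$,

$$\mathcal L_t(\theta)-\mathcal L_t(\theta_\star)=\|h\|_t^2-2\sum_{s<t}h_s^\top\eta_s\ge\tfrac12\|h\|_t^2-4(3p+1)y. \tag{10}$$

**Step 3: Covering.** Take an $e^{-2y}$-net of $\Theta_N$ with at most $e^{3py}$ points. Since $y\le t^{2/3}$, (9) and (10) hold on the whole net except with probability $2e^{-y}$.

On $\{E_t\le e^y\}$, property (a) shows that $\mathcal L_t$ is $8\kappa^3e^y$-Lipschitz on $\Theta_N$. The net point $\theta$ nearest to $\theta_N$ thus satisfies $\mathcal L_t(\theta)\le\mathcal L_t(\theta_\star)+1$. Then (9) and (10) give $|\theta-\theta_\star|^2\le C\kappa^6y/t$. The same bound holds for $\theta_N$ after enlarging $C$. ∎

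### B.3 Proof of Lemma 5

Let $\kappa_0=\kappa(\Theta_{k_0})$, with weights $w$. Choose $\varepsilon_0\le1/(2\kappa_0^3)$ so that the closed $\varepsilon_0$-ball around $\theta_\star$ lies in $\operatorname{int}\Theta_{k_0}$.

**Step 1: The transient.** Take $t=t_N$ and $y=t^{2/3}=N^{4/3}$. Lemma 3 and Markov's inequality give $\mathbb P(E_t>e^y)\le nt\,e^{\ell_NN-y}$. With Lemma 4, this yields

$$\mathbb P(|\theta_N-\theta_\star|>\varepsilon_0)\le C\exp(-N^{4/3}/2). \tag{11}$$

Let $\tau$ be the least $N\ge k_0$ such that $|\theta_k-\theta_\star|\le\varepsilon_0$ for all $k\ge N$. It is almost surely finite by (11). Put $U=\|v\|_{t_\tau}$, so that $U\le2\kappa(\Theta_\tau)\sqrt{E_{t_\tau}}$. By Lemma 3, the Cauchy–Schwarz inequality and (11),

$$\mathbb EU^q\le\sum_Ne^{q\ell_NN}\,(\mathbb EW_{t_N}^q)^{1/2}\,\mathbb P(\tau=N)^{1/2}\le C.$$

**Step 2: Small gain.** For $s$ in epoch $k$, let $\varepsilon_s'=\min(|\theta_k-\theta_\star|,\varepsilon_0)$. For $s\ge t_\tau$,

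$$|v_s|\le\varepsilon_s'(w*|x^\circ|)_s+\varepsilon_0(w*|x-x^\circ|)_s.$$

By (5), $\|x-x^\circ\|_{t+1}\le\kappa_0^2\|v\|_t$. The last term therefore contributes at most $\frac12\|v\|_t$ to $\|v\|_t$. Absorbing it gives

$$\|v\|_t^2\le8U^2+8\sum_{s<t}(\varepsilon_s')^2(w*|x^\circ|)_s^2. \tag{12}$$

All moments of $x_s^\circ$ are bounded uniformly in $s$. So (12) and (6) give $\mathbb EE_t\le Ct$.

**Step 3: The rate.** Apply Lemma 4 again, now with $y=\log^2t$. We obtain $|\theta_N-\theta_\star|^2\le\ell_t/t$ except with probability $Ct\,e^{-\log^2t}$. Since $|\theta_N-\theta_\star|\le\ell_N$ always, the first claim follows. Inserting it into (12), and using the inequalities of Minkowski and Hölder, proves the second. ∎

### B.4 Completing the proof

Write $\widetilde O(a)$ for a random quantity whose $L^q$ norm is at most $\ell_ta$ for every fixed $q$. Define the following Jacobians, with the data held fixed:

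$$\varphi_s(\theta)=\nabla_\theta f_s(\theta)\in\mathbb R^{n\times p},\qquad Z_s(\theta)=\nabla_\theta(K(\theta)*x)_s\in\mathbb R^{m\times p}.$$

We omit the argument $\theta_\star$. A superscript $\circ$ means evaluation on $(x^\circ,u^\circ)$. Lemma 5 and (6) give

$$\|\varphi-\varphi^\circ\|_t+\|Z-Z^\circ\|_t=\widetilde O(1). \tag{13}$$

**Step 1: Expansion of the estimator.** Let $k\ge1$, $t=t_k$ and $\delta_k=\theta_k-\theta_\star=\widetilde O(t^{-1/2})$. On $\{|\delta_k|\le\varepsilon_0\}$ we have $\nabla\mathcal L_t(\theta_k)=0$. Taylor expansion, justified by Lemma 1, gives

$$\Big(\sum_{s<t}\varphi_s^\top\varphi_s\Big)\delta_k=\sum_{s<t}\varphi_s^\top\eta_s+\Big(\sum_{s<t}\sum_{i=1}^n\eta_s^{(i)}\nabla^2f_s^{(i)}(\theta_\star)\Big)\delta_k+\mathrm{rem},$$

where $|\mathrm{rem}|\le C|\delta_k|^2(E_t+\|u\|_t^2+W_t)=\widetilde O(1)$.

By Burkholder's inequality, the martingale in parentheses on the right is $\widetilde O(\sqrt t)$. The same inequality, (13) and $\max_{s<t}|\eta_s|=\widetilde O(1)$ give $\sum_{s<t}(\varphi_s-\varphi_s^\circ)^\top\eta_s=\widetilde O(1)$. By (13) and Lemma 6 in Appendix D, the matrix on the left is $t\mathcal I+\widetilde O(\sqrt t)$. Hence

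$$t\,\delta_k=\mathcal I^{-1}\sum_{s<t}\varphi_s^{\circ\top}\eta_s+\widetilde O(1).$$

By (11), the event $|\delta_k|>\varepsilon_0$ can be included in the error term. The martingale on the right has covariance $t\mathcal I+\mathcal O(\sqrt t)$, so

$$\mathbb E\,\delta_k\delta_k^\top=k^{-2}\mathcal I^{-1}+\mathcal O(\ell_kk^{-3}). \tag{14}$$

This proves the claim about the covariance.

**Step 2: The cost of one epoch.** We have

$$|K_j(\theta_k)-K_j(\theta_\star)-\nabla K_j(\theta_\star)\delta_k|\le w_j'|\delta_k|^2$$

for deterministic weights with $\sum_jw_j'\le\ell_k$. This follows from Taylor's theorem when $|\delta_k|\le\varepsilon_0$, and from (a) otherwise.

Each $x_s$ with $s<t_{k+1}$ is $\widetilde O(1)$, by (6) and Lemma 5. With (13), this shows that the sequence $v_s-Z_s^\circ\delta_k$ has $\ell^2$ norm $\widetilde O(k^{-1})$ over epoch $k$. By Lemma 6,

$$\sum_{t_k\le s<t_{k+1}}Z_s^{\circ\top}\Omega Z_s^\circ=(2k+1)\mathcal H+\widetilde O(\sqrt k).$$

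In particular, $Z_s^\circ\delta_k$ has $\ell^2$ norm $\widetilde O(k^{-1/2})$ over the epoch. Hölder's inequality and (14) now give

$$\sum_{t_k\le s<t_{k+1}}\mathbb E|v_s|_\Omega^2=(2k+1)\,\mathbb E\,\delta_k^\top\mathcal H\delta_k+\mathcal O(\ell_kk^{-3/2})=\frac{2c_\star}{k}+\mathcal O(\ell_kk^{-3/2}).$$

Epoch $0$ contributes nothing. Summing over $1\le k\le\sqrt T$ gives $\mathcal D_T\le c_\star\log T+C$, and Lemma 2 bounds the regret.

A compact subset of $\Theta_\infty$ lies in the interior of a single $\Theta_{k_0}$. Thus $k_0$, $\varepsilon_0$ and all later constants can be chosen uniformly on it. ∎

## Appendix C: Proof of Theorem 3 and Proposition 1

Throughout, $T'=\lfloor T/2\rfloor$.

### C.1 Full rank

The upper bound follows from Theorem 2. For the lower bound, it suffices by continuity of $c$ to prove the following. For each $\theta_\star\in\mathcal S_+$, the minimax regret over the $\varepsilon$-ball around $\theta_\star$, divided by $\log T$, has a lower limit that is at least $c_\star$ minus a quantity vanishing with $\varepsilon$. We then apply this at interior points of $\mathcal U$.

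**Step 1: A Bayesian problem.** Draw $\theta$ from a smooth density $\mu$ that is supported in this ball and has finite Fisher information. Expectations below include this draw. The matrices $\mathcal I,\mathcal H,\Omega$ are evaluated at $\theta_\star$.

We may assume that the Bayes regret is at most $(c_\star+1)\log T$. Let $(x^\circ,u^\circ)$ be the optimal trajectory of the drawn system. Lemma 2 and (6) give

$$\mathbb E\big(\|x-x^\circ\|_{T'}^2+\|u-u^\circ\|_{T'}^2\big)\le C\log T. \tag{15}$$

Fix $a\in(0,1)$. Starting from $\lceil\log^2T\rceil$, form consecutive blocks $\mathcal B=[t,t')$ with $t'=\lceil(1+a)t\rceil\le T'$. Their number is asymptotic to $\log T/\log(1+a)$. Below, $o(1)$ denotes a quantity that tends to zero, uniformly over blocks, when first $T\to\infty$ and then $\varepsilon\to0$.

For one block, define

$$\Gamma(\theta)=\frac1{|\mathcal B|}\sum_{s\in\mathcal B}Z_s(\theta_\star)^\top\Omega Z_s(\theta),\qquad g=\nabla\log\mu(\theta)+\sum_{s<t'}\varphi_s(\theta)^\top\eta_s .$$

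The vector $g$ is the $\theta$-gradient of the log joint density of $\theta$ and the data up to time $t'$. By (15), Lemma 6, continuity in $\theta$ and orthogonality of martingale increments,

$$\mathbb E|\Gamma(\theta)-\mathcal H|+\mathbb E|\Gamma(\theta_\star)-\mathcal H|=o(1),\qquad \mathbb E\,gg^\top=t'(\mathcal I+o(1)). \tag{16}$$

**Step 2: Integration by parts.** Let $\mathcal H_a=\mathcal H+aI$, and let $\chi$ be the indicator of $\Gamma(\theta_\star)\preceq\mathcal H_a$. It is a function of the data alone, and $\mathbb P(\chi=0)=o(1)$. Put

$$\zeta=\chi\sum_{s\in\mathcal B}Z_s(\theta_\star)^\top\Omega\,v_s(\theta).$$

The Cauchy–Schwarz inequality gives

$$\zeta^\top\mathcal H_a^{-1}\zeta\le|\mathcal B|\sum_{s\in\mathcal B}|v_s(\theta)|_\Omega^2. \tag{17}$$

For fixed data and seed, the inputs do not depend on $\theta$. So $\nabla_\theta\zeta=-\chi|\mathcal B|\,\Gamma(\theta)$. Integration by parts in $\theta$ gives $\mathbb E\,\zeta g^\top=|\mathcal B|\,\mathbb E[\chi\Gamma(\theta)]$. Fubini's theorem applies because $\zeta,g\in L^2$ and $\Gamma(\theta)\in L^1$. By (16),

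$$\mathbb E\,g^\top\mathcal I^{-1}\zeta=|\mathcal B|(c_\star+o(1)).$$

Put $c_a=\operatorname{tr}(\mathcal I^{-1}\mathcal H_a)$. Then $\mathbb E\,g^\top\mathcal I^{-1}\mathcal H_a\mathcal I^{-1}g=t'(c_a+o(1))$. The Cauchy–Schwarz inequality and (17) yield

$$\sum_{s\in\mathcal B}\mathbb E|v_s(\theta)|_\Omega^2\ge\frac{|\mathcal B|}{t'}\Big(\frac{c_\star^2}{c_a}-o(1)\Big).$$

**Step 3: Summation.** We have $|\mathcal B|/t'\ge a/(1+a)$ and $\Omega(\theta)\succeq(1-o(1))\Omega$. Summing over blocks and using Lemma 2, we find that the Bayes regret divided by $\log T$ is at least

$$\frac{a}{(1+a)\log(1+a)}\cdot\frac{c_\star^2}{c_a}-o(1).$$

The first term tends to $c_\star$ as $a\to0$. ∎

### C.2 Deficient rank: lower bound

Choose $b\in\ker B_\star$ with $b^\top Rb=1$, and let $\varepsilon=T^{-1/4}$. Let $\theta'$ agree with $\theta_\star$ except that $B'=B_\star+\varepsilon e_1b^\top R$. Then $\theta'\in\mathcal U$ for large $T$. Define

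$$y_s=b^\top Ru_s,\qquad \lambda_s=e_1^\top(\Lambda(\theta')*x)_s.$$

By (4), $b^\top Rv_s(\theta_\star)=y_s$ and $b^\top Rv_s(\theta')=y_s+\varepsilon\lambda_s$. Also, $(b^\top Rv)^2\le|v|_R^2\le|v|_\Omega^2$.

Suppose that a policy has regret at most $a\sqrt T$ at both parameters. For large $T$, Lemma 2 gives

$$\mathbb E_{\theta_\star}\|y\|_{T'}^2\le2a\sqrt T,\qquad \mathbb E_{\theta'}\|y+\varepsilon\lambda\|_{T'}^2\le2a\sqrt T. \tag{18}$$

The Kullback–Leibler divergence between the two laws up to time $T'$ is $\frac12\varepsilon^2\,\mathbb E_{\theta_\star}\|y\|_{T'}^2\le a$.

Let $\bar\lambda=\sum_j|e_1^\top(\Lambda*\Phi)_j|^2$, evaluated at $\theta_\star$. The first formula in (7) holds on all of $\mathcal S$, and $e_1^\top P_{00}\ne0$, so $\bar\lambda>0$. Under $\theta'$, Lemma 2 and (6) give $\mathbb E\|x-x^\circ\|_{T'}^2=\mathcal O(\sqrt T)$. By Lemma 6, $\|\lambda\|_{T'}^2\ge\bar\lambda T/4$ with probability tending to one.

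Consider the event $\|y\|_{T'}^2\ge\bar\lambda\sqrt T/16$. By (18), it has probability at most $32a/\bar\lambda$ under $\theta_\star$. By (18) and the triangle inequality, it has probability at least $1-32a/\bar\lambda-o(1)$ under $\theta'$. Pinsker's inequality bounds the difference by $\sqrt{a/2}$. This is a contradiction when $a$ is small. ∎

### C.3 Deficient rank: upper bound

Shrink $\mathcal U$ so that (a) holds on it for some $\kappa$, and its diameter is at most $1/(2\kappa^3)$. Let $\theta\in\mathcal U$ be the true parameter and $t=\lceil\sqrt T\rceil$.

For $s<t$, apply $u_s=(K(\theta_\star)*x)_s+\omega_s$, where the $\omega_s\sim\mathcal N(0,I_m)$ are independent. Then minimize $\mathcal L_t$ over $\mathcal U$, and use the controller of the minimizer $\hat\theta$ from then on. Let $\vartheta_s$ be the model in use at time $s$. The argument for (12) gives, for every $t'$,

$$\|v(\theta)\|_{t'}^2\le8\|\omega\|_t^2+8\sum_{s<t'}|\vartheta_s-\theta|^2(w*|x^\circ|)_s^2. \tag{19}$$

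In particular, $\mathbb E(E_t+\|u\|_t^2)\le Ct$.

We repeat Appendix B.2 with windows of length three and with $\omega_0,\dots,\omega_s$ added to $\mathcal F_s$. For $\theta'\in\mathcal U$, the conditional covariance of $f_s(\theta')-f_s(\theta)$ has trace at least

$$|B'-B|^2+C^{-1}\sum_{j\le2}|D_j(\theta';\theta_\star)-D_j(\theta;\theta_\star)|^2.$$

Since $\alpha_i=2-3(A_2)_{ii}/(A_1)_{ii}$, the parameter is a Lipschitz function of $(A_0,A_1,A_2,B)$ on $\mathcal U$. The trace is therefore at least $|\theta'-\theta|^2/C$, which replaces property (b).

The rest of Appendix B.2 applies on the event $E_t+\|u\|_t^2\le e^y$, with $y=\log^2t$. It shows that $|\hat\theta-\theta|$ has $L^4$ norm at most $\ell_t/\sqrt t$. By (19) and Lemma 2, the regret is at most $Ct+\ell_tT/t\le\ell_T\sqrt T$. ∎

### C.4 Proof of Proposition 1

The proof of Lemma 1 covers orders in $(0,2)$. At $\theta^1=(\mathbf 1,A,B)$, condition (3) is the ordinary Hautus test. All kernels are therefore smooth near $\theta^1$.

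At $\theta^1$ we have $A_j=K_j=0$ for $j\ge1$, and $K_0$ and $\Pi$ are the usual LQR gain and Riccati solution. The matrix $\bar A=A+I+BK_0$ is stable and satisfies

$$RK_0+B^\top\Pi\bar A=0,\qquad \Pi=Q+K_0^\top RK_0+\bar A^\top\Pi\bar A.$$

It is nonzero, since otherwise $K_0=0$ and $A+I=0$. Following [9], take the direction $\dot\theta=(0,-\dot BK_0,\dot B)$, with $\dot B$ chosen so that $\dot B^\top\Pi\bar A\ne0$.

Differentiating the second equation and using the first gives $\dot\Pi=\bar A^\top\dot\Pi\bar A$, so $\dot\Pi=0$. Differentiating the first then gives $\dot K_0=-\Omega^{-1}\dot B^\top\Pi\bar A\ne0$. Thus $\dot\theta^\top\mathcal H\dot\theta$ is bounded below near $\theta^1$.

On the other hand, $\dot D=0$ at $\theta^1$. So $\dot\theta^\top\mathcal I\dot\theta\le C|\mathbf 1-\boldsymbol\alpha|^2$ at $(\boldsymbol\alpha,A,B)$. The claim follows from $\operatorname{tr}(\mathcal I^{-1}\mathcal H)\ge\dot\theta^\top\mathcal H\dot\theta/\dot\theta^\top\mathcal I\dot\theta$. ∎

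## Appendix D: Auxiliary Lemmas

### D.1 Proof of Lemma 1

We allow orders in $(0,2)$, where (2) remains valid.

**Step 1: Decay.** Work locally, with $0<\gamma<\alpha_i<\bar\alpha<2$ for all $i$. Each derivative of $\rho_{\alpha_i}$ in $\alpha_i$ is bounded by $Cr^{-\bar\alpha}(1-r)^\gamma$. By (2), each derivative of $A_j$ is $\mathcal O((1+j)^{-1-\gamma})$. Hence $(A_j)$ is smooth with values in $\mathcal W_\gamma$.

**Step 2: Invertibility.** Power series with summable coefficients form a commutative Banach algebra whose maximal ideal space is the closed unit disc. By (3), the $n\times n$ minors of $[M(z),-B]$ have no common zero there, so they generate the unit ideal. Combining the corresponding adjugates gives a right inverse of $[M(z),-B]$ with summable coefficients. Therefore $[\mathbf M,-B]$ is onto in $\ell^2$, and

$$\mathbf G=\mathbf MQ^{-1}\mathbf M^\top+BR^{-1}B^\top$$

is positive definite with a bounded inverse.

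**Step 3: Decay of the inverse.** Matrices with $\sup_{k,l}(1+|k-l|)^{1+\gamma}|G_{kl}|<\infty$ form a Banach algebra under an equivalent norm, and this algebra acts boundedly on $\mathcal W_\gamma$. Jaffard's theorem [25] states that if a scalar matrix of this kind, indexed by $\mathbb Z$, is invertible on $\ell^2(\mathbb Z)$, then its inverse belongs to the same algebra.

We apply it to $\mathbf G$, after flattening the blocks and extending by the identity to negative indices. Inversion is smooth in a Banach algebra, so $P$ is smooth with values in this one. The claims for $(P_{0j})$, $\Lambda$, $K$, $\Pi$ and $\Omega$ follow.

**Step 4: The closed loop.** For a forcing sequence $d\in\ell^2$, consider

$$V(d)=\min\Big\{\sum_{k\ge0}\big(|\xi_k|_Q^2+|\nu_k|_R^2\big):\ \mathbf M\xi-B\nu=d\Big\}.$$

This least-norm problem has value $V(d)=\langle d,Pd\rangle$. Its unique solution is $\xi=Q^{-1}\mathbf M^\top Pd$, $\nu=-R^{-1}B^\top Pd$.

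The past of (1) acts on the future states $\xi_k=x_{s+k+1}$ through the forcing

$$d^s_k=\sum_{j=0}^sA_{k+j}x_{s-j},\qquad\text{which satisfies}\qquad d_k^{s+1}=d_{k+1}^s+A_kx_{s+1}.$$

The first optimal input for $d^s$ is $(K*x)_s$. By the principle of optimality, this feedback generates the whole noiseless optimal trajectory. With $\mathbf a=(A_k)_{k\ge0}$, its impulse response is therefore $(\Phi_{k+1})_{k\ge0}=Q^{-1}\mathbf M^\top P\mathbf a$. By Step 3, this is smooth with values in $\mathcal W_\gamma$. ∎

### D.2 Proof of Lemma 2

The cost is finite exactly when $\mathcal D_T$ is finite, so we assume that both are.

**Step 1: The Bellman identity.** Without noise, $|x_{s+1}|_Q^2+|u_s|_R^2+V(d^{s+1})$ is a quadratic function of $u_s$ with quadratic part $|u_s|_\Omega^2$. Its minimum is $V(d^s)$, attained at $(K*x)_s$. Noise adds $\operatorname{tr}\Pi$ in expectation. Summing over $s<t$, the expected cost of the first $t$ steps equals

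$$t\operatorname{tr}\Pi+\mathcal D_t-\mathbb EV(d^t). \tag{20}$$

**Step 2: Finite horizons.** Let $V_h(d)$ be the value of the deterministic problem with $h$ steps. It is a quadratic form in $d$. For $\lambda$ supported on $[0,h)$, weak duality and the triangularity of $\mathbf M$ give

$$V_h(d)\ge2\langle\lambda,d\rangle-\langle\lambda,\mathbf G\lambda\rangle=V(d)-\langle\lambda-Pd,\mathbf G(\lambda-Pd)\rangle.$$

Taking $\lambda$ to be the truncation of $Pd$, we obtain

$$0\le V(d)-V_h(d)\le C\sum_{k\ge h}|(Pd)_k|^2. \tag{21}$$

By dynamic programming, the optimal expected cost of $h$ noisy steps from $d$ is

$$V_h(d)+\sum_{i<h}\Big(\operatorname{tr}Q+\sum_{l=1}^nV_i(\mathbf ae_l)\Big)\ge V_h(d)+h\operatorname{tr}\Pi-C. \tag{22}$$

The inequality uses (21), $P\mathbf a\in\mathcal W_\gamma$ and $\sum_i\sum_{k\ge i}(1+k)^{-2-2\gamma}<\infty$.

By (20) and (22), the optimal $T$-step cost lies between $T\operatorname{tr}\Pi-C$ and $T\operatorname{tr}\Pi$. Together with (20), this proves the upper bound.

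**Step 3: The lower bound.** Use (20) up to time $T'=\lfloor T/2\rfloor$, and (22) for the remaining $h=T-T'$ steps. With (21), this gives

$$\operatorname{Reg}_T\ge\mathcal D_{T'}-C\,\mathbb E\sum_{k\ge h}|(Pd^{T'})_k|^2-C.$$

The forcing $d^{T'}$ is the Hankel operator $\mathbf H=(A_{k+j})_{k,j}$ applied to the reversed trajectory. By Step 1 of Appendix D.1, $\mathbf H$ is Hilbert–Schmidt. Let $\epsilon_h$ be the Hilbert–Schmidt norm of the rows $k\ge h$ of $P\mathbf H$. Then $\epsilon_h\downarrow0$, uniformly on compact subsets of $\mathcal S$ by Dini's theorem.

Split $x=x^\circ+(x-x^\circ)$. The covariance of the stacked trajectory $x^\circ$ has bounded operator norm, and (6) controls $x-x^\circ$. The expectation above is therefore at most $C\epsilon_h^2(1+\mathcal D_{T'})$. ∎

### D.3 Empirical covariances

**Lemma 6.** *Let $a,a'\in\mathcal W_\gamma$ be sequences of row vectors, and let $\mathcal B$ be a nonempty finite interval of nonnegative integers. For every $q<\infty$,*

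$$\Big\|\sum_{s\in\mathcal B}(a*\eta)_s(a'*\eta)_s-|\mathcal B|\sum_ja_ja_j'^\top\Big\|_{L^q}\le C\sqrt{|\mathcal B|}.$$

*The constant depends only on $q$, $\gamma$ and the norms of $a$ and $a'$.*

*Proof.* The mean of the first sum differs from the second term by at most $\sum_s\sum_{j>s}|a_j||a_j'|\le C$. The first sum is a Gaussian quadratic form. Its matrix has rank at most $|\mathcal B|$ and operator norm at most $(\sum_j|a_j|)(\sum_j|a_j'|)$, so its variance is at most $C|\mathcal B|$. Gaussian hypercontractivity bounds its centered $L^q$ norm by a constant times its standard deviation. ∎

By Lemma 1, the entries of $\varphi_s^\circ$, $Z_s^\circ$ and $(\Lambda*x^\circ)_s$ are filters of this kind. The limits that Lemma 6 assigns to $\varphi_s^{\circ\top}\varphi_s^\circ$ and $Z_s^{\circ\top}\Omega Z_s^\circ$ are $\mathcal I$ and $\mathcal H$, respectively.
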